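\documentclass[twoside,twocolumn]{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{defn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\ci}{\mathrel{\perp\mspace{-10mu}\perp}}
\newcommand{\bbP}{\mathbb{P}}
\DeclareMathOperator{\po}{po}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\skel}{skel}

\title{A Direct Proof of the Sparsest Poset Theorem\\
for Causal Models with Latent Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the problem of recovering a causal graph with latent confounders by optimizing over partial orders. Bernstein, Saeed, Squires and Uhler attach an ancestral graph to every poset on the observed variables. Their main theorem says that, under restricted faithfulness, each sparsest such graph is Markov equivalent to the true one. We give a one-page proof that looks only at an optimal poset and only at independences between two variables. It dispenses with the longest part of the original argument, the claim that every poset yields a minimal independence map. An example shows that this claim can fail under restricted faithfulness. Our proof gives the theorem as stated, with no further assumption on the distribution.
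\end{abstract}

\section{INTRODUCTION}

When some common causes go unmeasured, the conditional independences among the observed variables can be described by a \emph{directed maximal ancestral graph} (\emph{DMAG}) \citep{rs02}. Causal structure learning then asks for the Markov equivalence class of this graph. Without confounders, the class can be found by minimizing a number of edges over permutations of the variables \citep{ru18}.

\citet{bssu20} extended this approach to DMAGs. They build a DMAG $G_\pi$ from each poset $\pi$ by two rounds of independence tests. Their \emph{Sparsest Poset theorem} (Theorem~2 there) states that, under restricted faithfulness, any $G_\pi$ with the fewest edges is Markov equivalent to the true graph $G^*$. Most of their proof is spent on the claim that the distribution satisfies the global Markov property of $G_\pi$ for every $\pi$.

In this paper, we prove the theorem without that claim. The idea is that at an optimum, a single poset determines the relevant colliders of both graphs by the same rule. The paper contributes the following:
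\begin{itemize}
\item We give a short proof of the full theorem. It quotes two classical facts about DMAGs, both also used in the original proof. It uses no graphoid axiom other than symmetry, and no passage from a pairwise to a global Markov property.
\item We show by example that two intermediate statements of the original proof fail under restricted faithfulness. The shorter argument thus also closes a gap.
\end{itemize}

\section{PRELIMINARIES AND RELATED WORK}

We first fix terminology and state the two results that we quote.

\subsection{Directed Maximal Ancestral Graphs}

Graphs have a finite vertex set $V$, and two vertices are joined by at most one edge, directed or bidirected. We write $|G|$ for the number of edges of $G$, $\skel(G)$ for its skeleton, and $\an_G(S)$ for the ancestors of $S$, including $S$ itself. A graph is \emph{ancestral} if $j$ is not an ancestor of $i$ whenever $i\to j$ or $i\leftrightarrow j$.

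A \emph{walk} may repeat vertices, a \emph{path} may not, and a \emph{section} is a consecutive part of a walk. An interior occurrence of a vertex on a walk is a \emph{collider} if both of its edges on the walk have an arrowhead at it, and a \emph{non-collider} otherwise. The two ends are neither. A path between $i$ and $j$ is \emph{$m$-connecting} given $S\subseteq V\setminus\{i,j\}$ if its colliders lie in $\an_G(S)$ and its non-colliders lie outside $S$. If there is no such path, $S$ \emph{$m$-separates} $i$ and $j$. Two sets are $m$-separated if each vertex of one is $m$-separated from each vertex of the other.

A DMAG is an ancestral graph in which every non-adjacent pair is $m$-separated by some set. Of the \emph{maximal closure} $\overline G$ of an ancestral graph $G$ \citep{rs02}, we need only that it is a DMAG containing $G$, equal to $G$ when $G$ is a DMAG.

\subsection{Markov Properties of DMAGs}

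The distribution $\bbP$ of $(X_i)_{i\in V}$ is \emph{Markov} to $G$, and $G$ is an \emph{independence map} (\emph{IMAP}) of $\bbP$, if $X_A\ci X_B\mid X_S$ whenever $S$ $m$-separates $A$ and $B$. Graphs with the same $m$-separations are \emph{Markov equivalent}.

A path $\langle i,c_1,\dots,c_\ell,k,j\rangle$ is \emph{discriminating for $k$} if $i$ and $j$ are non-adjacent and each $c_t$ is a collider and a parent of $j$. Contrary to custom, we allow $\ell=0$, so that unshielded triples and v-structures need no separate treatment. The two facts that we quote are:
\begin{itemize}
\item[(F1)] Non-adjacent vertices $i,j$ of a DMAG $G$ are $m$-separated by $\an_G(\{i,j\})\setminus\{i,j\}$ \citep{rs02}.
\item[(F2)] Two DMAGs with the same skeleton are Markov equivalent if, on every path that is discriminating for a vertex $k$ in both graphs, $k$ is a collider in both or in neither \citep{sr96}.
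\end{itemize}
The next observation is standard; see \citet[Section~3.4]{ars09}.

\begin{lemma}\label{lem:disc}
If $\langle i,c_1,\dots,c_\ell,k,j\rangle$ is discriminating for $k$ and $S$ $m$-separates $i$ and $j$, then $k$ is a non-collider on this path if and only if $k\in S$.
\end{lemma}

\begin{proof}
Every $c_t$ lies in $S$, since the first exception would make $\langle i,c_1,\dots,c_t,j\rangle$ $m$-connecting. So the path must be blocked at $k$, which is therefore a non-collider in $S$ or a collider outside $S$.
\end{proof}

\subsection{Earlier Arguments}

For directed acyclic graphs, adjacency- and orientation-faithfulness are due to \citet{rsz06}, and \citet{ru18} used them to analyze the sparsest permutation. For DMAGs, the only earlier argument for the Sparsest Poset theorem that we know of is that of \citet{bssu20}. It passes through four lemmas, two propositions and a theorem on sparsest IMAPs. It also invokes the equivalence of the pairwise and global Markov properties for compositional graphoids \citep{sl14}. We keep its edge count and its final comparison of colliders through (F2), but apply them directly to the tests that define $G_\pi$. Other sufficient conditions for learning ancestral graphs are given by \citet{ss22}.

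Our one technical step, Lemma~\ref{lem:walk}, adapts a known principle: shortest connecting paths contain discriminating paths \citep{sr96,ars09}. We apply it to the familiar walk formulation of separation (see, e.g., \citealp{k02}). Its first part, and our use of it at a maximal vertex, are close to the criterion for removable vertices of \citet[Theorem~1]{amgk21} and to the removable orders of \citet{mkek23}. Its second part is a property of the minimal collider paths of \citet{zzl05}. We prove the lemma from the definitions.

\section{SPARSEST POSET}

We recall the hypothesis and the construction of \citet{bssu20}, state two properties of an optimal poset, and deduce the theorem from them.

\subsection{Restricted Faithfulness}

\begin{defn}
A distribution $\bbP$ that is Markov to a DMAG $G^*$ is \emph{restricted-faithful} to $G^*$ if
\[
X_i\ci X_j\mid X_S\ \Longrightarrow\ S\text{ $m$-separates }i,j\text{ in }G^*
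\]
for all $S\subseteq V\setminus\{i,j\}$ and all pairs $i,j$ that, in $G^*$,
\begin{enumerate}
\item are adjacent (\emph{adjacency-faithfulness}),
\item have a common neighbor (\emph{orientation-faithfulness}), or
\item are the ends of a discriminating path (\emph{discriminating-faithfulness}).
\end{enumerate}
\end{defn}

Adjacent vertices are never $m$-separated, so the first condition says that they are dependent given every $S$.

\subsection{From Posets to Graphs}

For a poset $\pi=(V,\le_\pi)$, put
\[
S_\pi(i,j):=\{x: x\le_\pi i\text{ or }x\le_\pi j\}\setminus\{i,j\}.
\]
For an ancestral graph $G$, let $\po(G)$ be the poset in which $i\le j$ when $i$ is an ancestor of $j$.

\begin{defn}
The ancestral graph $AG(\pi)$ joins $i$ and $j$ exactly when $X_i\not\ci X_j\mid X_{S_\pi(i,j)}$. The edge is $i\to j$ if $i<_\pi j$, and $i\leftrightarrow j$ if $i$ and $j$ are incomparable. The DMAG of $\pi$ is
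\[
G_\pi:=\overline{AG(\po(AG(\pi)))}.
\]
\end{defn}

Proposition~1 and Lemma~3 of \citet{bssu20} assert that, for every $\pi$, the graph $G_\pi$ is a minimal IMAP of $\bbP$ and $\po(G_\pi)=\po(AG(\pi))$. The following example, which our proof does not use, shows that restricted faithfulness implies neither assertion.

\begin{example}\label{ex:xor}
Let $G^*$ have the edges $1\to2\to3$ and $3\to4$, $3\to5$, $3\to6$. Each $X_i$ is a vector of bits. For every path with one or two edges, draw an independent fair bit and record it in each variable on that path. Draw two more independent fair bits $Z$ and $R$. Record $Z$ in $X_1,X_2,X_3$, record $R$ in $X_3,X_4,X_5$, and record $Z\oplus R$ in $X_6$.

Each variable is a function of its parent and of fresh bits, so $\bbP$ is Markov to $G^*$. Since $G^*$ has no triangles, restricted faithfulness concerns only pairs at distance at most two. Such a pair is $m$-connected given $S$ only if $S$ misses the path between them. The bit of that path is then shared by the pair and independent of $X_S$. Hence $\bbP$ is restricted-faithful to $G^*$.

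If $\pi$ has no strict relations, then $G_\pi$ is the bidirected graph of marginal dependences. Since $X_1\ci X_4$ and $X_1\ci X_6$, the empty set $m$-separates $1$ from $\{4,6\}$ in $G_\pi$. But $X_1$ and $(X_4,X_6)$ both determine $Z$, so $G_\pi$ is not an IMAP.

If instead the strict relations of $\pi$ are $4,5,6<_\pi1$, then $6\to1$ is the only directed edge of $AG(\pi)$. The second round of tests deletes it, so $\po(G_\pi)\ne\po(AG(\pi))$.
\end{example}

\subsection{Sparsest Poset}

In the next two propositions, $\bbP$ is restricted-faithful to a DMAG $G^*$, the poset $\tau$ minimizes $|G_\pi|$, and
\[
\sigma:=\po(AG(\tau)).
\]
The first, proven in Appendix~\ref{app:rule}, comes from counting edges.

\begin{prop}\label{prop:rule}
We have $G_\tau=AG(\sigma)$ and $\skel(G_\tau)=\skel(G^*)$. On every discriminating path $\langle i,\dots,k,j\rangle$ of $G^*$,
\begin{equation}\label{eq:rule}
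k\text{ is a non-collider}\iff k\in S_\sigma(i,j).
\end{equation}
\end{prop}

It remains to see that $G_\tau$ obeys the same rule. Here it matters that $\sigma$ is itself the outcome of a round of tests.

\begin{example}
Let $\bbP$ have exactly the independences of the graph $G^*$ with edges $1\to2\leftarrow3$ and $2\to4\leftarrow3$. Let the strict relations of $\pi$ be $3<_\pi1$ and $2<_\pi4$. Then $AG(\pi)$ consists of $1\leftrightarrow2\leftrightarrow3\leftrightarrow4$ and $2\to4$. This DMAG has the true skeleton, yet $\{2\}$ $m$-separates $1$ and $4$ in it and not in $G^*$. The cause is the relation $3<_\pi1$, which no directed path of $AG(\pi)$ realizes.
\end{example}

The second proposition says that $\sigma$ has no such relations. Its proof, in Appendix~\ref{app:order}, applies \eqref{eq:rule} at one vertex of a shortest connecting walk.

\begin{prop}\label{prop:order}
We have $\po(G_\tau)=\sigma$.
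\end{prop}

The theorem now follows in a few lines.

\begin{thm}[Sparsest Poset]
Suppose that $\bbP$ is restricted-faithful to a DMAG $G^*$ on $V$. For every $\tau$ that minimizes $|G_\pi|$ over the posets $\pi$ on $V$, the graphs $G_\tau$ and $G^*$ are Markov equivalent.
\end{thm}

\begin{proof}
By Proposition~\ref{prop:order},
\[
S_\sigma(i,j)=\an_{G_\tau}(\{i,j\})\setminus\{i,j\}.
\]
So (F1) and Lemma~\ref{lem:disc} give \eqref{eq:rule} on every discriminating path of $G_\tau$. By Proposition~\ref{prop:rule}, $G^*$ has the same skeleton and obeys the same rule. Now apply (F2).
\end{proof}

\section{DISCUSSION}

We derived the Sparsest Poset theorem from one collider rule, shared by the true graph and the optimal one. The distribution enters only through the answers to tests of the form $X_i\ci X_j\mid X_S$, and no independence is ever inferred from others by an axiom. The proof therefore applies to any table of test outcomes that is symmetric in $i,j$ and satisfies the Markov and restricted faithfulness conditions for pairs, whether or not it comes from a distribution.

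We have not addressed the conjecture of \citet{bssu20} that their greedy search always reaches an optimum. By Example~\ref{ex:xor}, a proof under restricted faithfulness would have to allow for starting graphs that are not IMAPs.

\section*{APPENDIX}
\appendix

\section{Proof of Proposition~\ref{prop:rule}}\label{app:rule}

\begin{proof}
By adjacency-faithfulness, the skeleton of every $AG(\pi)$ contains that of $G^*$. For $\pi=\po(G^*)$, (F1) and the Markov property exclude all other edges, and the edge marks are those of $G^*$ because $G^*$ is ancestral. For this poset, $AG(\pi)=G^*$ and hence $G_\pi=G^*$. Thus $|G_\tau|\le|G^*|$, which forces equality throughout
\[
\skel(G^*)\subseteq\skel(AG(\sigma))\subseteq\skel(G_\tau).
\]
In particular, $G_\tau=AG(\sigma)$.

The ends $i,j$ of a discriminating path of $G^*$ are therefore non-adjacent in $AG(\sigma)$, that is, $X_i\ci X_j\mid X_{S_\sigma(i,j)}$. By restricted faithfulness, $S_\sigma(i,j)$ $m$-separates them in $G^*$, and Lemma~\ref{lem:disc} gives \eqref{eq:rule}.
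\end{proof}

\section{Proof of Proposition~\ref{prop:order}}\label{app:order}

We need one lemma, which concerns graphs alone.

\begin{lemma}\label{lem:walk}
Let $u,v$ be non-adjacent vertices of an ancestral graph that are $m$-connected given $C$. There is a walk $\omega$ from $u$ to $v$, with its colliders in $C$ and its non-colliders outside $C\cup\{u,v\}$, such that:
\begin{itemize}
\item[(a)] for each non-collider $k$ of $\omega$, some section of $\omega$ or of its reverse is a discriminating path for this occurrence of $k$;
\item[(b)] if $\omega$ has no non-collider, it ends with a discriminating path $\langle i,\dots,k,v\rangle$.
\end{itemize}
\end{lemma}

\begin{proof}
Call a walk between $u$ and $v$ \emph{open} if its colliders lie in $C$ and its non-colliders do not. To obtain one, take an $m$-connecting path and, at each collider outside $C$, insert a shortest directed path to $C$ followed by its reverse. Let $\omega$ be a shortest open walk. No vertex of $C\cup\{u,v\}$ occurs twice on $\omega$: we could delete the part between two occurrences of a collider, or truncate at a repeated end.

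(a) Let $h,k,j$ be consecutive on $\omega$. After reversing $\omega$ if necessary, $k\to j$. We have $h\ne j$, since otherwise both occurrences of $j$ would be non-colliders, and ${\leftarrow}\,j\leftarrow k\to j\,{\to}$ could be shortened to ${\leftarrow}\,j\,{\to}$. We may also assume that $j$ is not a parent of $h$. Indeed, $j\to h$ forces $k\to h$ in an ancestral graph, and we then reverse $\omega$ and exchange the names $h$ and $j$.

Going back from $k$, let $i$ be the nearest earlier vertex that is not both a collider and a parent of $j$. It exists because the first vertex of $\omega$ is not a collider. Its successor $i'$ satisfies $i'\to j$. Moreover, $j$ is neither $i$ nor a parent of $i$. If $i$ immediately precedes $k$, we have just arranged this. Otherwise $i'$ is a collider, so neither $i'$ nor its child $j$ is an ancestor of $i$.

Suppose that $i$ and $j$ are adjacent, and replace the section between them by their edge. This keeps the arrowhead at $j$. If $i\to j$, then $i$ was not a collider, by its choice, and still is not. If $i\leftrightarrow j$, then $i\to i'\to j$ is impossible, so the mark at $i$ is an arrowhead both before and after. Either way we get a shorter open walk, a contradiction.

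So $i$ and $j$ are non-adjacent. The section $\langle i,\dots,k,j\rangle$ is a path, since $i,k,j$ are distinct and colliders occur only once on $\omega$. It is discriminating for $k$ by the choice of $i$.

(b) Here $\omega$ is a path with at least two edges. Let $k$ precede $v$, and let $i$ be the last vertex before $k$ that is not adjacent to $v$; it exists because $u$ is not adjacent to $v$. Each $c$ strictly between $i$ and $k$ is a collider joined to $v$ by an edge. An arrowhead at $c$ on this edge would give a shorter open walk, so $c\to v$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Directed edges of $AG(\pi)$ increase in $\pi$, so $\po(G_\tau)\subseteq\sigma\subseteq\tau$ as relations. It suffices to show that the ends of each edge $u\to v$ of $AG(\tau)$ are adjacent in $G^*$. For then, by Proposition~\ref{prop:rule}, $u\to v$ is also an edge of $G_\tau=AG(\sigma)$, and these edges generate $\sigma$.

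Suppose that $u$ and $v$ are non-adjacent in $G^*$, and let $W=\{x:x\le_\tau v\}$. The variables $X_u$ and $X_v$ are dependent given $S_\tau(u,v)=W\setminus\{u,v\}$. By the Markov property, $u$ and $v$ are $m$-connected in $G^*$ given this set. Let $\omega$ be the walk from Lemma~\ref{lem:walk}. Its non-colliders are exactly its vertices outside $W$.

If $\omega$ leaves $W$, let $k$ be $\tau$-maximal among its vertices outside $W$. By Lemma~\ref{lem:walk}(a) and \eqref{eq:rule}, some vertex of $\omega$ lies strictly above $k$ in $\sigma$, hence in $\tau$. That vertex is also outside $W$, contradicting the choice of $k$.

If $\omega$ stays in $W$, the vertex $k$ before $v$ is a collider, so $k\not\le_\sigma v$ by Lemma~\ref{lem:walk}(b) and \eqref{eq:rule}. But $k<_\tau v$, and $k$ is adjacent to $v$ in $G^*$. Adjacency-faithfulness then puts the edge $k\to v$ in $AG(\tau)$, so $k\le_\sigma v$, a contradiction.
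\end{proof}

\end{document}
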